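# ON A CUBE-ROOT LAW FOR THE TOLERANCES IN STEEPEST FEASIBLE ASCENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A feasible direction method *jams* when the constraints cut its steps so short that the iterates converge to a point which is not a Kuhn–Tucker point. Zoutendijk (1960) guarded against this by treating as active every constraint whose slack is below a tolerance. Wolfe (1972) showed, with an objective whose gradient is not Lipschitz, that jamming can occur when the tolerance is zero. The usual rules drive the tolerance to zero according to the progress observed during the run (cf. Polak (1971), Bertsekas (1982), Powell (1989)).

Zangwill (1969) traced jamming to the lack of closedness of a point-to-set map. Huard (1975) and Denel (1979) extended his theory to maps depending on a parameter. Yue (1982) gave convergence theorems for $\rho$-increasing families of maps, and these accept *every* sequence $\{\rho_n\}$ decreasing to zero. However, in his closing example, the linearized method of centers with partial linearization, $\rho_n$ governs only the accuracy of the line search. The tolerance which selects the constraints is held fixed.

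One is thus led to ask which sequences $\{\rho_n\}$ can serve as this tolerance. A step stopped by a constraint has length at least a constant times $\rho_n$, so the classical argument gives convergence when $\sum\rho_n=\infty$. We know of no published weaker condition, and of no published characterization.

In this paper we give the exact answer for steepest feasible ascent, with exact line search, on a compact polyhedron (Algorithm A1 below).

**Main Theorem.** *Let $\{\rho_n\}$ be positive, non-increasing and convergent to zero, and let $1\le r\le\infty$. In order that Algorithm A1, in the euclidean metric, have only Kuhn–Tucker accumulation points for every compact polyhedron, every objective of class $C^r$ and every starting point, it is necessary and sufficient that*
$$\sum_n\rho_n^{1/\min(r,3)}=\infty .$$
*For $\rho_n=(n+1)^{-\beta}$, $\beta>0$, the same property holds for all polynomial objectives if and only if $\beta\le3$.*

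Thus smoothness helps up to the third derivative and no further. The sufficiency (Theorem 2) needs neither concavity nor any nondegeneracy assumption, and it holds also for sufficiently smooth variable metrics. For $r\ge2$, the examples which prove the necessity (Theorem 3) are strongly concave problems on boxes in at most four variables.

We also settle the question for the method in Yue's example, on concave problems with a Slater point (Theorem 4). There the criterion is $\sum\rho_n=\infty$, and smoothness does not help: every summable sequence fails on a linear program in three variables.

The main estimate is Theorem 1. For a $C^3$ objective, one blocked step may be as short as $\rho$, but a fixed number of consecutive blocked steps must have total duration at least of order $\rho^{1/3}$. The exponent cannot be improved because the method moves along chords. A step of duration $t$ leaves the gradient curve by an amount of order $t^2$, and a smooth objective can convert this deviation into a new slack of order $t^3$.

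Langlois, Onwunta and Darbon (2026) study infinite runs of blocked steps for convex quadratic programs. Like them, we pass to the active sets and blocking constraints which recur. The exact orthogonality used in Lemma 2 is in the spirit of the reduction lemma of Robinson (1984), and the starting point in Lemma 4 is found by the shooting argument associated with Ważewski (1947). No result of these papers is assumed.

## 2. Notations and Definitions.

In Sections 2–6 we write:

$B=\{x\in R^p\mid g_i(x)\ge0,\ i=1,\dots,m\}$, a non-empty compact polyhedron, where $g_i$ is affine with gradient $a_i$;

$f$, the function to be maximized on $B$;

$P$, the set of Kuhn–Tucker points, i.e., of those $x\in B$ such that $\nabla f(x)\cdot d\le0$ whenever $a_i\cdot d\ge0$ for all $i$ with $g_i(x)=0$;

$I_\rho(x)=\{i\mid g_i(x)<\rho\}$;

$Q(x)$, a symmetric positive definite matrix, called the metric;

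$N_A=\operatorname{span}\{a_i\mid i\in A\}$, for $A\subset\{1,\dots,m\}$;

$R_A(Q)y$, the unique $d\in N_A^\perp$ such that $Qd-y\in N_A$;

$C^s$, for $s=k+\alpha$ with $k\ge 0$ an integer and $0\le\alpha<1$, the class of functions with continuous derivatives up to order $k$, those of order $k$ being locally $\alpha$-Hölder if $\alpha>0$.

The linear map $R_A(Q)$ vanishes on $N_A$ and depends smoothly on $Q$. The letters $c$, $C$ denote positive constants which may change from line to line.

**Definition.** *A tolerance sequence is a non-increasing sequence $\{\rho_n,\ n\ge0\}$ of positive numbers converging to zero.*

**Definition.** *Let $\rho>0$. A passage from $x\in B$ to $x'=x+td\in B$, $t>0$, is a $\rho$-step with label $(A,i)$ if*
$$d=R_A(Q(x))\nabla f(x),\qquad g_j(x)\le2\rho\quad\forall j\in A,\qquad g_i(x)\ge\rho,\qquad g_i(x')=0 .$$
*A $\rho$-chain is a finite succession of labelled $\rho$-steps $x_{k+1}=x_k+t_kd_k$. Its duration is $\sum t_k$.*

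**Definition.** *Let $\mathscr L$ be a non-empty set of labels. An $\mathscr L$-block is a $\rho$-chain whose set of labels is exactly $\mathscr L$.*

## 3. Assumptions and a Fundamental Theorem.

Let $1\le r\le3$. Our assumptions are:

H1: $f$ is of class $C^r$ on a neighbourhood of $B$;

H2: $Q$ is of class $C^{r-1}$ on a neighbourhood of $B$.

**Theorem 1.** *Under* H1 *and* H2 *there exist an integer $M$ and $c>0$, independent of $\rho$, such that every $\rho$-chain of $M$ steps has duration at least $c\rho^{1/r}$.*

We need two lemmas.

**Lemma 1.** *A $\rho$-chain of $K^\lambda$ steps with at most $\lambda$ different labels contains $K$ consecutive $\mathscr L$-blocks for some $\mathscr L$.*

*Proof.* Cut the chain into $K$ equal parts. If each part contains all the labels of the chain, we are done, and this is always so when $\lambda=1$. Otherwise some part has at most $\lambda-1$ labels, and we apply induction to it. ∎

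Given $\mathscr L$, let $J$ be the set of all indices occurring in its labels, either in the set $A$ or as the index $i$. Put
$$N=\bigcap_{(A,i)\in\mathscr L}N_A,\qquad W=N_J\cap N^\perp,\qquad d^0(x)=R_J(Q(x))\nabla f(x).$$
The vector $\nabla f(x)-Q(x)d^0(x)$ lies in $N_J=N\oplus W$. Let $q(x)$ be its component in $W$. Both $d^0$ and $q$ are of class $C^{r-1}$. For $(A,i)\in\mathscr L$ we have $N\subset N_A\subset N_J$, and therefore
$$R_A(Q(x))\nabla f(x)=d^0(x)+R_A(Q(x))q(x),\qquad d^0(x)\perp N_J. \tag{1}$$

Along a $\rho$-chain with labels in $\mathscr L$, write $q_k=q(x_k)$ and $Q_k=Q(x_k)$. A step with label $(A,i)$ lowers $g_i$ by at least $\rho$. By (1) we get
$$\rho\le C_1t_k|q_k|, \tag{2}$$
where $C_1$ depends only on the $a_i$ and on $Q$. In particular $q_k\ne0$, and we put $\omega_k=q_k/|q_k|$.

**Lemma 2.** *There exist $\theta\in(0,1]$ and an integer $K$, independent of $\rho$ and $\mathscr L$, with the following property. Every $\rho$-chain consisting of $K$ consecutive $\mathscr L$-blocks has two steps $k<l$ such that*
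$$\max\{|\omega_k-\omega_l|,\ \|Q_k-Q_l\|\}\ge\theta .$$

*Proof.* There are finitely many sets $\mathscr L$, so we may fix one. Let $X$ be the compact set of pairs $(\omega,\bar Q)$ with $\omega\in W$, $|\omega|=1$, $\bar Q\in Q(B)$. We show that each such pair has a neighbourhood $U$ in which $(\omega_k,Q_k)$ can stay for only a bounded number of consecutive $\mathscr L$-blocks, the bound being independent of $\rho$. The lemma then follows by taking a finite subcover of $X$ and a Lebesgue number of it.

For $(A,i)\in\mathscr L$ put $e_A=R_A(\bar Q)\omega$. There are two cases.

(i) *All the $e_A$ are equal to one vector $e$.* Then $\bar Qe-\omega\in N$. Since $\omega\notin N$, we have $e\ne0$. Since $\bar Qe\in N_J$ and $e\cdot\bar Qe>0$, there is $i\in J$ with $a_i\cdot e\ne0$. This index belongs to none of the sets $A$, because $e\perp N_A$. Hence it is the second member of some label, and $g_i$ vanishes at the end of some step in every block.

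Choose $U$ so small that $a_i\cdot R_A(Q')\omega'$ has the sign of $a_i\cdot e$ for all $(\omega',Q')\in U$ and all labels in $\mathscr L$. By (1), $g_i(x_k)$ is strictly monotone while the pairs stay in $U$. It cannot vanish twice, so the pairs cannot stay in $U$ for two blocks.

(ii) *The $e_A$ are not all equal.* Let $A_0$ minimize $e_A\cdot\bar Qe_A$, and put
$$\nu=\bar Qe_{A_0}-\omega=\sum_{j\in A_0}\mu_ja_j .$$
If $e_A=e_{A_0}$, then $\nu\in N_A$, so that $\nu\cdot R_A(Q')\omega'=0$ for *every* pair $(\omega',Q')$. If $e_A\ne e_{A_0}$, then from $\omega\cdot e_A=e_A\cdot\bar Qe_A$ and the choice of $A_0$ we get
$$\nu\cdot e_A=e_{A_0}\cdot\bar Qe_A-e_A\cdot\bar Qe_A\le-\tfrac12(e_A-e_{A_0})\cdot\bar Q(e_A-e_{A_0})<0 .$$
Choose $U$ and $\gamma>0$ so that $\nu\cdot R_A(Q')\omega'\le-\gamma$ on $U$ for all $A$ of the second kind.

Suppose that the pairs stay in $U$ for $b\ge2$ consecutive blocks. By (1) and (2), $\nu\cdot x_k$ never increases, and it falls by at least $\gamma\rho/C_1$ in each block. The first and the last block each contain a step using $A_0$. At the initial points of these two steps we have $0\le g_j\le2\rho$ for $j\in A_0$, so the two values of $\nu\cdot x$ differ by at most $2\rho\sum|\mu_j|$. Therefore $b-2\le2C_1\gamma^{-1}\sum|\mu_j|$. ∎

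*Proof of Theorem 1.* Take $K$ and $\theta$ from Lemma 2, take an integer $K'>2\pi/\theta$, and put $M=(KK')^{m2^m}$. Consider a $\rho$-chain of $M$ steps and duration $T$. By Lemma 1 it contains a subchain made of $K'$ consecutive pieces, each consisting of $K$ $\mathscr L$-blocks, with the same $\mathscr L$ throughout. We number the points of this subchain from $x_0$.

The directions are bounded, so $|x_k-x_l|\le CT$. Since $\rho\le\max_i\max_Bg_i$, it suffices to treat $T$ below a fixed small constant. We may thus assume $T\le1$ and $\|Q_k-Q_l\|<\theta$ for all $k,l$. Then each piece contains $k<l$ with $|\omega_k-\omega_l|\ge\theta$. By (2), it is enough to find one $k$ with
$$|q_k|\le CT^{r-1}. \tag{3}$$
We shall use the inequality
$$\Bigl|\frac y{|y|}-\frac{y'}{|y'|}\Bigr|\le\frac{2|y-y'|}{|y|},\qquad y,y'\ne0. \tag{4}$$

Let $r\le2$. Then $|q_k-q_l|\le CT^{r-1}$. Applying (4) to a pair with $|\omega_k-\omega_l|\ge\theta$, we obtain (3).

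Now let $2<r\le3$. Since $q$ is Lipschitz, the same argument gives $|q_k|\le CT$ for one $k$, and hence for all $k$. By (1), $d_k=d^0(x_0)+O(T)$. With $s_k=t_0+\dots+t_{k-1}$, it follows that $x_k=x_0+s_kd^0(x_0)+O(T^2)$. Taylor's formula gives
$$q_k=\tilde q_k+O(T^{r-1}),\qquad\text{where }\ \tilde q_k=q(x_0)+s_k\,Dq(x_0)d^0(x_0). \tag{5}$$

Suppose that $|q_k-\tilde q_k|\le\theta|q_k|/8$ for all $k$. Then $\tilde q_k\ne0$, and by (4) the vector $\tilde q_k/|\tilde q_k|$ is within $\theta/4$ of $\omega_k$. Hence each piece contains $k<l$ for which the angle between $\tilde q_k$ and $\tilde q_l$ is at least $\theta/2$. But the points $\tilde q_k$ lie in order on a straight line, and non-overlapping segments of a line subtend at the origin angles whose sum is at most $\pi$. Thus $K'\theta/2\le\pi$, a contradiction.

So $|q_k|<8|q_k-\tilde q_k|/\theta$ for some $k$, and (3) follows from (5). ∎

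## 4. Algorithm A1.

Let $x_0\in B$ and a tolerance sequence $\{\rho_n\}$ be given.

Step $n$:

Phase 1: find the vector $d_n$ which maximizes $\nabla f(x_n)\cdot d-\frac12d\cdot Q(x_n)d$ subject to $a_i\cdot d\ge0$, $\forall i\in I_{\rho_n}(x_n)$.

Phase 2: if $d_n=0$, put $x_{n+1}=x_n$. Otherwise let $\bar t_n=\max\{t\mid x_n+td_n\in B\}$, choose $t_n$ maximizing $f(x_n+td_n)$ on $[0,\bar t_n]$, and put $x_{n+1}=x_n+t_nd_n$.

In the euclidean metric, where $Q$ is the identity, $d_n$ is the projection of the gradient on the cone of admissible directions.

Let $A_n=\{i\in I_{\rho_n}(x_n)\mid a_i\cdot d_n=0\}$. The optimality conditions of Phase 1 give
$$d_n=R_{A_n}(Q(x_n))\nabla f(x_n),\qquad\nabla f(x_n)\cdot d_n=d_n\cdot Q(x_n)d_n. \tag{6}$$
In particular $|d_n|\le D$ for a constant $D$.

We call step $n$ *blocked* if $d_n\ne0$ and $t_n=\bar t_n$. In that case $g_i(x_{n+1})=0$ for some $i$ with $a_i\cdot d_n<0$, and for this $i$ we have $g_i(x_n)\ge\rho_n$. Put $\tau_n=\min(t_n,1)$ if step $n$ is blocked, and $\tau_n=1$ otherwise.

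**Corollary 1.** *Under* H1 *and* H2 *there is a constant $C$, depending on $\{\rho_n\}$ only through an upper bound for $\rho_0$, such that every run of* A1 *satisfies*
$$\sum_{k=0}^n\rho_k^{1/r}\le C\Bigl(1+\sum_{k=0}^n\tau_k\Bigr),\qquad\forall n .$$

*Proof.* Divide the steps into consecutive groups of $M$. Each group, including an incomplete last one, contributes at most $M\rho_0^{1/r}$ to the left side. Consider the groups in which the last tolerance is less than half the first. Their first tolerances decrease geometrically, so their total contribution is bounded.

Take any other complete group, and let $\rho$ be its last tolerance. If some $\tau_k$ in it equals 1, its contribution is at most $C\sum\tau_k$, the sum being taken over the group. If not, all its steps are blocked, with $\tau_k=t_k$, and by (6) they form a $\rho$-chain. Its contribution is then at most $M(2\rho)^{1/r}\le C\sum\tau_k$, by Theorem 1. ∎

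## 5. Convergence Property.

**Theorem 2.** *Let $1\le r\le3$, let* H1 *and* H2 *hold, and let $\{\rho_n\}$ be a tolerance sequence with $\sum\rho_n^{1/r}=\infty$. Then all accumulation points of every run of* A1 *belong to $P$.*

*Proof.* Let $x^*\notin P$ be an accumulation point. Then $f(x_n)$ increases to $f(x^*)$. There is a vector $e$ with $\nabla f(x^*)\cdot e>0$ and $a_i\cdot e\ge0$ for all $i$ such that $g_i(x^*)=0$.

If $\delta$ is small, $n$ is large and $|x_n-x^*|\le2\delta$, then $I_{\rho_n}(x_n)$ contains only such indices. A small fixed multiple of $e$ is then admissible in Phase 1 and gives a value at least $\sigma$, for some fixed $\sigma>0$. By (6), $\nabla f(x_n)\cdot d_n\ge2\sigma$. Since $\nabla f$ is uniformly continuous on $B$, there is $t^*>0$ such that, for all these $n$, the slope of $f(x_n+td_n)$ is at least $\sigma$ on $[0,\min(t^*,\bar t_n)]$. Hence
$$f(x_{n+1})-f(x_n)\ge\sigma\min(t^*,\bar t_n).$$

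The left side tends to zero. So for large $n$ with $|x_n-x^*|\le2\delta$ we have $\bar t_n<t^*$, the step is blocked, and
$$|x_{n+1}-x_n|\le Dt_n\le D\sigma^{-1}\bigl(f(x_{n+1})-f(x_n)\bigr). \tag{7}$$
Choose a large $n_1$ with $|x_{n_1}-x^*|<\delta$ and $D\sigma^{-1}(f(x^*)-f(x_{n_1}))<\delta$. By (7) and induction, all later points stay within $2\delta$ of $x^*$. Thus all later steps are blocked, and $\sum\tau_n<\infty$. This contradicts Corollary 1. ∎

**Corollary 2.** *Let* H1 *and* H2 *hold with $2\le r\le3$. Then, with a constant $C$ of the same kind as in Corollary 1,*
$$\min_{k\le n}|d_k|^2\le C\Big/\sum_{k=0}^n\rho_k^{1/r}.$$

*Proof.* By (6) and the Lipschitz continuity of $\nabla f$, there are $c>0$ and $t^*\in(0,1]$ such that the slope of $f(x_k+td_k)$ is at least $c|d_k|^2$ on $[0,\min(t^*,\bar t_k)]$. If $\bar t_k\le t^*$, the step is blocked. So in every case $f(x_{k+1})-f(x_k)\ge ct^*\tau_k|d_k|^2$. Hence $(1+\sum_{k\le n}\tau_k)\min_{k\le n}|d_k|^2$ is bounded, and Corollary 1 applies. ∎

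**Remark 1.** The two corollaries do not use $\rho_n\to0$. With $r=3$ and a constant tolerance $\rho\le1$, the algorithm reaches $|d_k|\le\varepsilon$ within $O(\rho^{-1/3}\varepsilon^{-2})$ steps. The estimate for single steps gives only $O(\rho^{-1}\varepsilon^{-2})$.

**Remark 2.** If $f\in C^4$ has a negative definite Hessian on $B$, then H2 holds with $r=3$ for $Q=-\nabla^2f$. So $\sum\rho_n^{1/3}=\infty$ is sufficient for Newton directions as well.

## 6. Necessity of the Condition.

In this section the metric is euclidean, and the constraints of a box are written with unit normals.

**Theorem 3.** *Let $\{\rho_n\}$ be a tolerance sequence. In each of the following cases there exist a box $B$, an objective $f$ and a starting point from which the only run of* A1 *converges to a point outside $P$.*

(i) *If $1\le r<3$ and $\sum\rho_n^{1/r}<\infty$, one can take $B\subset R^3$ and $f\in C^r$, with $f$ strongly concave when $r\ge2$.*

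(ii) *If $\sum\rho_n^{1/3}<\infty$, one can take $B\subset R^4$ and $f\in C^\infty$, strongly concave on $B$.*

(iii) *If $\rho_n=O(n^{-\beta})$ with $\beta>3$, one can take $B\subset R^4$ and $f$ a polynomial, strongly concave on $B$.*

Theorems 2 and 3 together give the Main Theorem.

We call $\{x_n\}\subset B$ a *jamming path* if it converges to a point outside $P$ and, for each $n$:

- $x_{n+1}\ne x_n$ is the last point of $B$ on the ray $x_n+t\nabla f(x_n)$, $t\ge0$;
- $f$ increases strictly along $[x_n,x_{n+1}]$.

The *clearance* $s_n$ of the path is the least positive number among the $g_i(x_n)$.

If $\rho_n\le s_n$ for all $n$, then $I_{\rho_n}(x_n)$ contains only constraints which vanish at $x_n$. Hence $d_n=\nabla f(x_n)$, and the path is the only run of A1 from $x_0$. Replacing $B$, $f(x)$, $x_n$ by $\Lambda B$, $\Lambda^2f(x/\Lambda)$, $\Lambda x_n$ multiplies the clearance by $\Lambda$. So it suffices to construct jamming paths with $\rho_n=O(s_n)$.

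We first replace the given sequence by a regular one.

**Lemma 3.** *Let $\{p_n\}$ be positive, non-increasing and summable. There is a smooth function $\zeta$ on $(0,\infty)$, decreasing to zero, such that $\varphi=-\zeta'$ satisfies $\varphi>0$, $\varphi'<0$ and:*

(a) $\sum_{n\ge1}\varphi(n)<\infty$, *and* $p_n=o(\varphi(n))$;

(b) $\varphi(\Lambda y)\ge\Lambda^{-2}\varphi(y)$ *for* $\Lambda\ge1$;

(c) $c/(y\log^2y)\le\varphi(y)\le C/y$ *for* $y\ge2$;

(d) $|\varphi^{(k+1)}|\le(k+2)|\varphi^{(k)}|/y$ *for* $k\ge0$, *and* $\varphi^2\le\zeta|\varphi'|$.

*Proof.* By Cauchy's condensation test, $\sum2^jp_{2^j}<\infty$. Choose a summable sequence $c_j\ge(j+1)^{-2}$ with $2^jp_{2^j}=o(c_j)$, and put
$$\zeta(y)=\sum_{j\ge0}\frac{c_j2^j}{y+2^j},\qquad\varphi(y)=\sum_{j\ge0}\frac{c_j2^j}{(y+2^j)^2}.$$
The function $\varphi$ is decreasing and integrable. For $2^j\le y<2^{j+1}$ we have $\varphi(y)\ge c_j2^{-j}/9$. These facts give (a) and the lower bound in (c). The upper bound follows from $(y+2^j)^2\ge4\cdot2^jy$. Property (b) and the first part of (d) hold term by term, all terms of a given derivative having the same sign. The last inequality follows from the Cauchy–Schwarz inequality. ∎

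*Proof of Theorem 3* (i). Apply Lemma 3 to $p_n=\rho_n^{1/r}$. Put $\delta_n=c\varphi(n+1)$, with $c$ chosen so that $\sum\delta_n\le1/4$. Then $\{\delta_n\}$ decreases and $\rho_n=o(\delta_n^r)$.

Write $x=(u,v,z)$, and let $B=[0,1]^2\times[-1,1]$ and $f_0(x)=z-|x|^2/2$. For a small $\eta>0$ put
$$z_n=-\sum_{k\ge n}\delta_k,\qquad x_n=\begin{cases}(\eta\rho_n,\,0,\,z_n),&n\text{ even},\\(0,\,\eta\rho_n,\,z_n),&n\text{ odd},\end{cases}\qquad t_n=\frac{\delta_n}{1-z_n}.$$
The vector $\gamma_n=(x_{n+1}-x_n)/t_n-\nabla f_0(x_n)$ has third component zero, and $|\gamma_n|\le C\eta\rho_n/\delta_n$. Let $b\in C^\infty(R^3)$ equal 1 near the origin and vanish for $|x|\ge1/4$. Define
$$f(x)=f_0(x)+\sum_n\gamma_n\cdot(x-x_n)\;b\Bigl(\frac{x-x_n}{\delta_n}\Bigr).$$

The terms have disjoint supports, none of which contains the origin. The $C^r$ norm of the $n$-th term is at most $C|\gamma_n|\delta_n^{1-r}\le C\eta\rho_n\delta_n^{-r}$, which tends to zero. Hence $f\in C^r$ and $\|f-f_0\|_{C^r}\le C\eta$. In particular $f$ is strongly concave if $r\ge2$ and $\eta$ is small.

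We have $x_{n+1}=x_n+t_n\nabla f(x_n)$, and the positive one of $u,v$ falls to zero in this step. For small $\eta$, the gradient is within $1/2$ of $(0,0,1)$ on every segment $[x_n,x_{n+1}]$, so $f$ increases strictly along it. Finally $x_n\to0$ and $\nabla f(0)=(0,0,1)$, so the limit is not in $P$. Thus $\{x_n\}$ is a jamming path with clearance $\eta\rho_n$. ∎

For (ii) and (iii) we need a different construction, in which the chords themselves produce the oscillation.

**Lemma 4.** *Let $h$ be of class $C^\infty$ near $0\in R$, with $h(0)=h'(0)=0$ and $h'(\xi)>0$ for small $\xi>0$. Suppose that*
$$h/h'\to0,\qquad hh''/h'\to0\qquad(\xi\downarrow0). \tag{8}$$
*Then there exist a box $B\subset R^4$, a function $f\in C^\infty$ strongly concave on $B$, a jamming path and numbers $\xi_n\downarrow0$ such that*
$$s_n\ge c\,h(\xi_n)^3,\qquad\int_{\xi_n}^{\xi_0}\frac{d\xi}{h(\xi)}\le Cn. \tag{9}$$
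*If $h$ is a polynomial, so is $f$.*

*Proof.* (1) *An attracting cycle.* For $S>0$ and $E\ne0$ define
$$F_S(E)=E+T(T-1),\qquad T=S/|E| .$$
Given $T_+\in(\frac12,1)$, let $T_->1$ solve $T_-(T_--1)=T_+(1-T_+)$, and denote this common value by $\Delta$. Put
$$S_*=\frac{\Delta T_+T_-}{T_++T_-},\qquad E_+=\frac{S_*}{T_+},\qquad E_-=-\frac{S_*}{T_-}.$$
Then $E_+-E_-=\Delta$, so $F_{S_*}$ interchanges $E_+$ and $E_-$. Moreover
$$F_{S_*}'(E_+)=1-\frac{(2T_+-1)(T_++T_-)}{(1-T_+)T_-}.$$
This tends to $1$ as $T_+\to\frac12$ and to $-\infty$ as $T_+\to1$. We fix $T_+$ so that it vanishes.

Let $J_+$ and $J_-$ be the closed intervals with centres $E_+$ and $E_-$ and radii $\kappa$ and $\kappa^{3/2}$ respectively. Their images under $F_{S_*}$ lie within $O(\kappa^2)$ of $E_-$ and within $O(\kappa^{3/2})$ of $E_+$. Fix $\kappa$ so small that neither interval contains zero and each is mapped into the interior of the other. By continuity, the latter property holds for all $F_S$ with $|S-S_*|\le\eta$, for some fixed $\eta\in(0,S_*)$.

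(2) *The problem.* Write $x=(u,v,\xi,w)$, and put
$$y=(1+\xi)^2-(1+w),\qquad\psi(\xi)=\int_0^\xi h,\qquad e=y+\psi(\xi),\qquad\chi=\tfrac32S_*h^2h',$$
$$f=-\tfrac12(1+\xi)^2-(1+w)^2+(v-u)e-(u+v)\chi(\xi)-5(u^2+v^2).$$
At the origin the gradient is $(0,0,-1,-2)$, and the quadratic form of the Hessian is
$$-\xi^2-2w^2+2(v-u)(2\xi-w)-10(u^2+v^2).$$
Its maximum over $(\xi,w)$ is $\frac92(v-u)^2-10(u^2+v^2)\le-(u^2+v^2)$, so the form is negative definite.

Take $B=[0,\delta]^2\times[-\delta,\delta]^2$, with $\delta$ so small that $f$ is strongly concave on $B$ and $\nabla f(x)\cdot\nabla f(x')>0$ for all $x,x'\in B$. Then $f$ increases strictly along every gradient ray within $B$. The origin is not in $P$.

(3) *One step.* For $\xi>0$ put $S=(u+v)/h(\xi)^3$ and $E=e/h(\xi)^2$. Given a small $\xi_0>0$, call $x$ *good* if $0<\xi\le\xi_0$, $|S-S_*|\le\eta$, and
$$\text{either}\quad v=0,\ E\in J_+,\qquad\text{or}\quad u=0,\ E\in J_- .$$
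In what follows, $h$ and $h'$ without argument are evaluated at $\xi$. The estimates are uniform over good points as $\xi_0\to0$. Good points tend uniformly to the origin, so we may assume that they lie in $\frac12B$.

Since $h'\to0$, we have $h=o(\xi)$, and $h$ varies by a factor $1+o(1)$ on $[\xi-Ch,\xi]$ for any fixed $C$. By the second condition in (8), so does $h'$.

At a good point,
$$\partial_uf=-e-\chi-10u=-h^2(E+o(1)),\qquad\partial_vf=e-\chi-10v=h^2(E+o(1)),$$
$$\partial_\xi f=-(1+\xi)+O(h^3),\qquad\partial_wf=-2(1+w)+O(h^3).$$
So along the gradient ray the positive one of $u,v$ decreases, and the other increases. The former vanishes at the time
$$t=h\,(T+o(1)),\qquad T=S/|E| .$$
Let $x^+$ be the point reached. It is the last point of $B$ on the ray, and it depends continuously on $x$. We have $\xi^+=\xi-t(1+o(1))\in(0,\xi)$, and
$$y^+=(1-2t)y+t^2(1+\xi)^2+O(h^4).$$
Since $0\le\psi(\xi)\le\xi h$, we have $y=e-\psi=o(h)$, and hence $y^+-y=t^2+o(h^2)$. Also $\psi(\xi^+)-\psi(\xi)=-th+o(h^2)$. Adding these and dividing by $h(\xi^+)^2$, we find
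$$E^+=F_S(E)+o(1). \tag{10}$$

Next, using $h=o(h')$,
$$u^++v^+=Sh^3-t(2\chi+10Sh^3)=Sh^3-3th^2h'\,(S_*+o(1)),$$
$$h(\xi^+)^3=h^3-3th^2h'\,(1+o(1)).$$
Therefore
$$S^+-S=3Th'\,\bigl(S-S_*+o(1)\bigr). \tag{11}$$

Now fix $\xi_0$ sufficiently small. By (10) and part (1), the successor of a good point satisfies all the conditions for being good, except possibly the one on $S$. By (11), $S^+>S$ when $S=S_*+\eta$, and $S^+<S$ when $S=S_*-\eta$.

(4) *The starting point.* Take $\xi=\xi_0$, $v=0$ and $E=E_+$; this determines $w$. Let the initial value of $S$ range over $[S_*-\eta,S_*+\eta]$, and iterate as long as the points are good. Let $U_+$ be the set of initial values for which the first point that is not good has $S>S_*+\eta$. Define $U_-$ likewise, with $S<S_*-\eta$. These sets are disjoint, and they contain the right and the left endpoint respectively.

They are also relatively open. Suppose that an orbit leaves upwards at its $n$-th point. Then $S_k$ is interior to the interval for $k<n-1$, and $S_{n-1}>S_*-\eta$, because an orbit which touches an endpoint leaves on that side at the next step. By continuity, nearby orbits leave upwards at the point numbered $n-1$ or $n$. The same argument applies to $U_-$.

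Since an interval is connected, some initial value lies in neither set, and all points $x_n$ of its orbit are good. Along this orbit $\xi_n-\xi_{n+1}$ lies between two positive multiples of $h(\xi_n)$. Hence $\xi_n\downarrow0$ and $x_n\to0$, so the orbit is a jamming path. Each step adds a bounded amount to the integral in (9). Finally $u_n+v_n\ge(S_*-\eta)h(\xi_n)^3$, and all slacks other than $u_n$, $v_n$ are at least $\delta/2$. ∎

*Proof of Theorem 3* (ii). Apply Lemma 3 to $p_n=\rho_n^{1/3}$. Define $h$ by
$$h(\zeta(y))=\varphi(y)\quad(y>0),\qquad h(\xi)=0\quad(\xi\le0).$$
Since $d/d\xi=-\varphi^{-1}d/dy$, the derivative $h^{(k)}$ is a linear combination of products $\varphi^{1-k}\prod_l(\varphi^{(j_l)}/\varphi)$ with $\sum_lj_l=k$. By (c) and (d),
$$|h^{(k)}|\le C_k\,\varphi\,(y\varphi)^{-k}=O(y^{-1}\log^{2k}y)\to0\qquad(y\to\infty).$$
So $h$ is of class $C^\infty$ near zero, and all its derivatives vanish at zero. Moreover, by (d),
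$$h'=-\frac{\varphi'}\varphi>0,\qquad\frac h{h'}=\frac{\varphi^2}{|\varphi'|}\le\zeta\to0,\qquad\frac{hh''}{h'}=\frac{\varphi'}\varphi-\frac{\varphi''}{\varphi'}=O(1/y).$$

Thus Lemma 4 applies. Write $\xi_n=\zeta(y_n)$. The integral in (9) equals $y_n-y_0$, so $y_n\le Cn$ for $n\ge1$. By (a) and (b),
$$h(\xi_n)=\varphi(y_n)\ge c\varphi(n)\ge c'\rho_n^{1/3}.$$
Hence $\rho_n=O(s_n)$. ∎

*Proof of Theorem 3* (iii). Take $h(\xi)=\xi^l$, where $l\ge2$ is an integer with $3l/(l-1)\le\beta$. Condition (8) holds. By (9) we have $\xi_n^{1-l}\le C(n+1)$, and therefore $s_n\ge c(n+1)^{-3l/(l-1)}$. Hence $\rho_n=O(s_n)$. ∎

**Remark 3.** We have not determined the exact criterion for concave objectives when $r<2$. For polynomial objectives, the sequences which satisfy neither the hypothesis of Theorem 2 nor that of Theorem 3 (iii) also remain undecided.

## 7. The Linearized Method of Centers.

We now turn to the example in Section 9 of Yue (1982). The problem is to maximize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,m$, and $x\in B$. In this section $f$ and the $g_i$ are concave and continuously differentiable, and the compact polyhedron $B$ is given separately from the $g_i$. We assume that $B$ contains a Slater point, i.e., one at which all the $g_i$ are positive. We replace the fixed tolerance of that example by $\rho_n$.

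**Algorithm A2.** Let $x_0$ be feasible.

Step $n$:

Phase 1: choose $z_n$ maximizing over $z\in B$ the function
$$\min\{\nabla f(x_n)\cdot(z-x_n),\ \ g_i(x_n)+\nabla g_i(x_n)\cdot(z-x_n),\ i\in I_{\rho_n}(x_n)\}.$$

Phase 2: choose $x_{n+1}=x_n+t_n(z_n-x_n)$ maximizing over $x\in[x_n,z_n]$ the function
$$\min\{f(x)-f(x_n),\ \ g_i(x),\ i=1,\dots,m\}.$$

**Theorem 4.** *Let $\{\rho_n\}$ be a tolerance sequence. If $\sum\rho_n=\infty$, then on every problem of the above kind all accumulation points of* A2 *are optimal. If $\sum\rho_n<\infty$, there is such a problem in $R^3$, with $m=2$ and with $f,g_1,g_2$ linear, on which* A2 *converges from a suitable starting point to a non-optimal point.*

*Proof.* The maximum in Phase 2 is non-negative, so the $x_n$ are feasible and $f(x_n)$ is non-decreasing. Suppose that its limit $\bar f$ is less than the optimal value. On the segment joining an optimal point to a Slater point there is a point at which $f-\bar f$ and all the $g_i$ are at least $2\sigma$, for some $\sigma>0$. By concavity, the maximum in Phase 1 is at least $2\sigma$.

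Consider the points $x_n+t(z_n-x_n)$ for large $n$. By uniform continuity of the gradients, there is a fixed $t^*\in(0,1]$ such that $f$ and the $g_i$ with $i\in I_{\rho_n}(x_n)$ have slope at least $\sigma$ for $t\le t^*$. The other $g_i$ are at least $\rho_n-Ct$. Taking $t=\rho_n/(C+\sigma)$, we get
$$f(x_{n+1})-f(x_n)\ge\frac{\sigma\rho_n}{C+\sigma}.$$
Hence $\sum\rho_n<\infty$. This proves the first assertion.

For the second, write $x=(w,u,v)$, and take $f=w$, $g_1=u$, $g_2=v$. Let $B$ be the convex hull of $[0,1]^3$ and
$$z^0=(11,-11,1),\qquad z^1=(10,9,-1),\qquad z^2=(10,-1,9).$$
Then $(10,4,4)$ is a Slater point, and the optimal value is at least 10. The algorithm is unchanged if $B$, $x_0$ and the tolerances are dilated together, so we may assume $\sum\rho_n\le10^{-4}$. Start from $x_0=(0,\rho_0,\rho_0)$. We prove by induction that
$$x_n\in[0,\tfrac12]^3,\qquad\min(u_n,v_n)\ge\rho_n/3,\qquad\max(u_n,v_n)\ge\rho_n. \tag{12}$$

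Under (12), $I_{\rho_n}(x_n)$ is $\emptyset$, $\{1\}$ or $\{2\}$, and the unique solution of Phase 1 is $z^0$, $z^1$ or $z^2$ respectively. We say that the step has type 0, 1 or 2. Of the three functions in Phase 2, two increase along the segment and one decreases. The step ends where the decreasing function meets the smaller of the other two.

In a step of type 0 we have $v_{n+1}\ge v_n\ge\rho_n$. Either $u_{n+1}=v_{n+1}$, or $u_{n+1}=w_{n+1}-w_n\ge10.5t_n$. In the latter case $u_{n+1}\ge u_n/3\ge\rho_n/3$, because $u_n-u_{n+1}\le11.5t_n$.

In a step of type 1 we have
$$8.5t_n\le u_{n+1}-u_n\le9t_n,\qquad8.5t_n\le v_{n+1}\le10t_n,\qquad9.5t_n\le v_n\le11.5t_n. \tag{13}$$
Since $v_n\ge\rho_n$, this gives $8.5t_n\ge2\rho_n/3$. Hence $v_{n+1}\ge2\rho_n/3$ and $u_{n+1}\ge\rho_n$. Type 2 is symmetric. So the last two conditions in (12) are preserved.

After a step of type 0 or 2, the coordinate $v$ is not below the tolerance. Therefore a step $k$ of type 2 must follow a step of type 1. By (13), $8.5t_{k-1}\le v_k<\rho_k$, so that $u_k\le\rho_{k-1}+9t_{k-1}\le3\rho_{k-1}$. Hence $t_k\le u_k/9.5\le\rho_{k-1}$. Thus the sum of the $t_k$ over the steps of type 2 is at most $\sum\rho_j$.

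The linear function $V=u+10v$ is non-negative at the iterates, and it takes the values $-1$, $-1$, $89$ at $z^0$, $z^1$, $z^2$. It falls by at least $t_k$ in a step of type 0 or 1, and rises by at most $89t_k$ in a step of type 2. Since $V(x_0)=11\rho_0$, we obtain
$$\sum_{k\le n}t_k\le11\rho_0+90\sum_j\rho_j\le101\sum_j\rho_j .$$
No coordinate rises by more than $11t_k$ in step $k$. So each coordinate of $x_{n+1}$ is at most $1112\sum\rho_j<\frac12$, which completes the induction.

Since $\sum t_k<\infty$, the sequence converges. At its limit $f\le\frac12$, so the limit is not optimal. ∎

## Abstract

At step $n$, a feasible direction method treats as active the constraints whose slack is below $\rho_n$, where $\{\rho_n\}$ is positive, non-increasing and convergent to zero. We prove that steepest feasible ascent with exact line search has only Kuhn–Tucker accumulation points, for all $C^r$ objectives on compact polyhedra, if and only if $\sum\rho_n^{1/\min(r,3)}=\infty$ $(1\le r\le\infty)$. For $r\ge2$, failure already occurs with strongly concave objectives on boxes in at most four variables. For $\rho_n=(n+1)^{-\beta}$ the criterion is $\beta\le3$, even among polynomial objectives. For the linearized method of centers with partial linearization, on concave $C^1$ problems with a Slater point, the criterion is $\sum\rho_n=\infty$, and it is necessary even for linear programs.
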